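# A Square-Root Law for Collision Checking of Padded Robots under Random Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sampling-based planner asks many collision queries, and earlier answers can be used to infer later ones. We determine how many exact checks such inference needs. The robot has any shape and any number of degrees of freedom, and is padded by a positive radius. The obstacles form an arbitrary compact set in a bounded three-dimensional workspace. We assume that the expected fraction of queries within distance t of contact is O(t), which holds for any fixed queries if the padding is drawn at random. Suppose that n queries arrive in random order and that a check returns the distance and a closest obstacle point. Then all queries can be answered without error using O(√n) checks in expectation, and this is optimal. The constant depends on the workspace size relative to the padding and on the constant in the assumption, but not on the degrees of freedom. If checks return only one bit, and the queries satisfy a stronger smoothness condition, Õ(1/ε) checks give error rate ε. This is optimal up to logarithms. The same geometry gives exact collision detection between two arbitrary m-triangle meshes, under random padding, in O(log m) expected time with O(m²) storage.**

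## I. Introduction

Planners such as PRM (Kavraki et al. 1996) and RRT (Kuffner & LaValle 2000) explore the configuration space ($\mathcal C$-space) by submitting configurations and local paths to a collision checker. Pan & Manocha (2016) store the outcomes and predict new ones from their nearest neighbors. They report speedups of up to a factor of two and describe a tension between speed and completeness. They do not bound the number of exact checks.

This leaves a basic question: of $n$ queries, how many must be checked, and how many can be inferred? Neighborhoods in $\mathcal C$-space suggest a discouraging answer, because the number needed to cover an obstacle boundary grows exponentially with the degrees of freedom (DOF). We show that for padded robots the answer does not depend on the DOF.

**Main Results:** Take the padding as the unit of length, and let $V$ be the volume of a cube containing the obstacles. Call the queries *$M$-regular* if the expected fraction within $t$ of contact is at most $Mt$ for every $t$. Any fixed queries are 4-regular when the padding is multiplied by a uniform random factor in $[1,2]$. All bounds below hold in expectation.

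- **Exact answers (Theorem 1).** Suppose checks return a distance and a closest obstacle point. Then $n$ regular queries in random order can be answered without error by checking $O(\sqrt{MVn})$ of them. Inference costs $O(MV\log n)$ point-to-query distance evaluations per query.
- **Binary checks (Theorem 2).** For queries that satisfy a stronger smoothness condition, and may be chosen adaptively, $\tilde O(MV/\varepsilon)$ binary checks give at most $\varepsilon n$ wrong answers.
- **Optimality (Theorem 3).** Even for a ball, $k$ checks leave $\Omega(MVn/k)$ wrong answers when $MV\le k\le c\sqrt{MVn}$ and $M,V$ exceed absolute constants.
- **Accessible geometry (Theorems 4 and 5).** If single workspace points may be checked, random order is unnecessary. For scenes of $m$ arbitrary triangles, a regular query can be decided exactly in $O(MV\log m)$ steps.

The main tool is a sketch that samples the distance to an arbitrary set on a grid of spacing $h$. It has size $O(V/h^2)$ and locates the padded set to within $O(h^2)$. Unlike nearest-neighbor predictors, our algorithms use the geometry of the robot. They do not treat self-collision.

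Section II discusses earlier work, and Section III fixes the model. Section IV develops the sketch. Section V presents the two inference algorithms and the lower bound, and Section VI applies the results to planners.

## II. Related Work and Background

### A. Learned Collision Checking

Collision status has been predicted by locally weighted regression (Burns & Brock 2005), hashed nearest neighbors (Pan & Manocha 2016) and kernel perceptrons (Das & Yip 2020a). Das & Yip (2020b) found experimentally that comparing configurations in the workspace gives much smaller and more accurate models. For a general twice-differentiable boundary in $d$ dimensions, even active learning needs about $\varepsilon^{-(d-1)/2}$ labels to reach error $\varepsilon$ (Castro & Nowak 2008). Theorem 2 attains the rate for $d=3$ whatever the DOF.

### B. Certificates and Workspace Maps

The closest earlier work is that of Bialkowski et al. (2016). They store safety certificates obtained from distance queries, and show that the fraction of samples needing an exact check tends to zero. They also consider certificates in the workspace. Workspace grids (Leven & Hutchinson 2002) and adaptive distance fields (Frisken et al. 2000) are standard as well. We know of no earlier optimal bound, independent of the DOF, on the number of checks.

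### C. Geometric Approximation and Selective Sampling

Accuracy $h^2$ from spacing $h$ is classical for convex bodies (Dudley 1974, Bronshtein & Ivanov 1975). It also explains the efficiency of oriented boxes on smooth surfaces (Gottschalk et al. 1996). Our sketch carries the Bronshtein–Ivanov argument over to arbitrary sets, with padding in place of convexity.

The sampling argument in Theorem 1 follows Clarkson (1995) and the inference dimension of Kane et al. (2017). Theorem 2 combines Winnow (Littlestone 1988) with random label requests (Helmbold & Panizza 1997). It concentrates the requests on undecided queries, as Balcan et al. (2007) and Zhang & Chaudhuri (2014) do.

## III. Overview

### A. Notation and Model

Write $d_X(z)$ for the Euclidean distance from $z$ to $X$, with $d_\emptyset=\infty$. The obstacles form a nonempty compact set $O\subseteq W=[0,D]^3$, where $D\ge1$ is known and $V=D^3$.

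A *query* is a nonempty compact set $Q\subset\mathbb R^3$. It may be the unpadded robot in one configuration, or the volume that it sweeps along a local path. Let $\delta(Q)=\operatorname{dist}(Q,O)$. The query is *in collision* if $\delta(Q)\le1$ and *free* otherwise. Robots made of balls and capsules of radius at least 1 have this form without further padding. The *gap* of $Q$ is $\gamma(Q)=|\delta(Q)-1|$.

A *distance check* returns $\delta(Q)$ and a *witness*, which is a point of $O$ closest to $Q$, with ties broken by a fixed rule. A *binary check* returns only the collision status. Checks are our only access to $O$, except in the results on triangles.

Running times exclude the checks. They count real arithmetic operations, including rounding, and *point tests*, which are evaluations of $d_Q(z)$. The cost of a point test depends on the robot and the path representation, but not on the obstacles.

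### B. Regular and Smooth Queries

For queries $Q_1,\dots,Q_n$ with $n\ge2$, let $N(t)$ be the number whose gap is at most $t$. Let $M\ge1$.

**Definition** The queries are *$M$-regular* if $\mathbb E N(t)\le Mnt$ for all $t>0$. They are *$M$-smooth* if, for every $i$, every nonempty compact $Z$ and every $t>0$,

$$\mathbb P\big[\,|\operatorname{dist}(Q_i,Z)-1|\le t \;\big|\; \text{everything before query } i\,\big]\le Mt .$$

Smooth queries are regular, as one sees by taking $Z=O$. To verify these conditions, we use the fact that level sets of a distance function have bounded area (see Chazal et al. 2010). Appendix A proves the form that we need.

**Lemma 1:** Let $X$ be nonempty and compact, $\rho\in[1/4,1]$ and $s>0$. In an axis-parallel box with sides $b_1,b_2,b_3$, the points with $|d_X-\rho|\le s$ occupy a fraction at most $16s\,(30+\sum_i 1/b_i)$ of the volume.

**Proposition 1:**

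(a) Fix any scene and any queries. Draw one padding radius $r$ uniformly from $[1,1+\eta]$, where $0<\eta\le1$. After scaling by $1/r$, the queries are $(4/\eta)$-regular.

(b) Suppose $Q_i=A_i+v_i$ where, given $A_i$ and the past, $v_i$ is uniform in an axis-parallel box with sides $b_1,b_2,b_3$. Then the queries are $16(30+\sum_j1/b_j)$-smooth.

*Proof:* In (a), a scaled gap of at most $t$ implies $|\delta(Q)-r|\le2t$, which has probability at most $4t/\eta$. In (b), we have $\operatorname{dist}(Q_i,Z)=d_{Z-A_i}(v_i)$, where $Z-A_i=\{z-a:z\in Z,\ a\in A_i\}$. Apply Lemma 1. ■

Part (a) covers every robot, including fixed-base arms, and local paths of any length. Part (b) covers uniform sampling of any rigid or articulated robot whose base translates freely. Neither constant involves the DOF.

## IV. Distance Sketches

### A. An Inequality at the Midpoint

Second-order accuracy comes from comparing two points at half the distance of interest.

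**Lemma 2:** Let $x,y,z,g$ satisfy $|g-\tfrac{x+z}2|\le h$ and $|g-y|\le|g-x|$. Then

$$|z-y|^2\le|z-x|^2+4h^2 .$$

If also $|z-y|\ge|z-x|$, then $|y-x|\le4h$.

*Proof:* Put $w=y-x$, $v=z-x$ and $g-x=v/2+e$, so that $|e|\le h$. The second hypothesis says that $|w|^2\le w\cdot v+2w\cdot e$. Hence

$$|z-y|^2-|z-x|^2=|w|^2-2w\cdot v\le4h|w|-|w|^2 .$$

The right side is at most $4h^2$, and it is negative when $|w|>4h$. ■

### B. The Sketch

Fix a cube $W'\supseteq[-2,D+2]^3$ whose side is a power of two and at most $10D$. For a power of two $h\le1/8$, divide $W'$ into cells of side $h$, and let $\Gamma_h$ be the set of their centers. The *sketch* of a compact set $X$ is the function

$$\sigma_X(g)=\min\{\tfrac14+h,\ \max\{\tfrac14-h,\ d_X(g)\}\},\qquad g\in\Gamma_h .$$

Note that $\sigma_{X\cup Y}=\min(\sigma_X,\sigma_Y)$.

**Lemma 3:** Let $K_h=\lceil CV\rceil/h^2$ for a suitable absolute constant $C$, and let $X,Y$ be compact.

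(a) The sketch $\sigma_X$ is represented by an octree with at most $K_h$ nodes, built with one evaluation of $d_X$ per node.

(b) Some $S\subseteq X$ with $|S|\le K_h$ has $\sigma_S=\sigma_X$.

(c) Suppose $\sigma_Y\le\sigma_X$ on $\Gamma_h$. For every $x\in X$ with $d_W(x)\le1$ and every $z\in\mathbb R^3$,

$$d_Y(z)\le\max\{|z-x|+4h^2,\ 3/4\}.$$

*Proof:* We may assume that $X$ is nonempty.

(a) Start from $W'$. Split a cell with center $c$ and side $a>h$ exactly when $|d_X(c)-\tfrac14|<2a$. Every point of a cell is within $a$ of its center, so $\sigma_X$ is constant on each leaf. A split cell lies in the layer $|d_X-\tfrac14|\le3a$, whose volume in $W'$ is $O(Va)$ by Lemma 1. Thus $O(V/a^2)$ cells of side $a$ are split. The sum over $a$ is $O(V/h^2)$.

(b) Let $S$ consist of a nearest point of $X$ to each leaf center. Then $d_S=d_X$ at these centers. This gives $\sigma_S=\sigma_X$ on leaves of side $h$. On a larger leaf, both distances are at least $\tfrac14+h$ throughout, or both are at most $\tfrac14-h$ throughout.

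(c) Write $z=x+|z-x|u$ with $|u|=1$. Let $g$ be the center of a cell containing $x+u/4\in W'$. Then $|g-(x+u/4)|<h$, so $|g-x|$ lies strictly between $\tfrac14-h$ and $\tfrac14+h$. Therefore

$$\sigma_Y(g)\le\sigma_X(g)\le|g-x|<\tfrac14+h,$$

and some $y\in Y$ has $|g-y|\le|g-x|$.

If $|z-x|\le\tfrac12$, then $|z-y|\le|z-g|+|g-y|\le\tfrac12+2h\le\tfrac34$. Otherwise, apply Lemma 2 to $z'=x+u/2$. It gives $|z'-y|\le(\tfrac14+4h^2)^{1/2}\le\tfrac12+4h^2$. Adding $|z-z'|=|z-x|-\tfrac12$ completes the proof. ■

We compare two sketches, or take their minimum, by traversing the octrees together in $O(K_h)$ time. After taking a minimum, we repeatedly merge any eight sibling leaves of equal value. This yields the smallest octree for the sketch of the union, which has at most $K_h$ nodes by (a).

Our algorithms use levels $j=0,1,\dots$ with

$$h_j=2^{-j-3},\qquad t_j=4h_j^2=4^{-j-2},\qquad K_j=K_{h_j}=\Theta(V/t_j).$$

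Level $j$ costs about $V/t_j$ per query, and only an $O(Mt_j)$ fraction of the queries will reach it.

## V. Collision Checking from Prior Queries

### A. Exact Inference from Distance Checks

Level $j$ holds a sketch $F_j$ of spacing $h_j$, initially $\sigma_\emptyset$, and a set $Z_j$ of witnesses, initially empty. It is trained on the first $16K_j$ queries that reach it and is then frozen. A level is created when it is first reached. The algorithm needs to know neither $n$ nor $M$.

**Algorithm 1:** Given $Q$, perform the following for $j=0,1,\dots$ until an answer is returned.

1. If level $j$ has checked fewer than $16K_j$ queries, check $Q$. If $\delta(Q)>1+t_j$, replace $F_j$ by $\min(F_j,\sigma_Q)$. If $\delta(Q)\le1$, add the witness to $Z_j$. Return the true status.
2. If $F_j\le\sigma_Q$, return *free*.
3. If $d_Q(z)\le1$ for some $z\in Z_j$, return *in collision*.

**Lemma 4:** In any finite list of queries, at most $2K_j$ have gap greater than $t_j$ and are left undecided by steps 2 and 3 when level $j$ is trained on all the others.

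*Proof:* Let $Y$ be the union of the listed queries with $\delta>1+t_j$. Take $S\subseteq Y$ from Lemma 3(b), and for each point of $S$ mark one such query containing it. If $Q$ is an unmarked query with $\delta(Q)>1+t_j$, training on the others gives $F_j\le\sigma_S=\sigma_Y\le\sigma_Q$. So step 2 decides $Q$.

Next let $Z$ be the set of witnesses of the listed queries in collision. Take $S'\subseteq Z$ from Lemma 3(b), and for each point of $S'$ mark one colliding query with that witness. Let $Q$ be unmarked with $\delta(Q)<1-t_j$. Let $x$ be its witness, and choose $z\in Q$ with $|z-x|=\delta(Q)$. Since $\sigma_{S'}=\sigma_Z$, Lemma 3(c) gives $d_{S'}(z)\le1$. Training on the others puts $S'$ in $Z_j$, so the test in step 3 succeeds. At most $2K_j$ queries were marked. ■

We say that the queries arrive *in random order* if, given the scene and the collection of queries, all orders are equally likely. Independent identically distributed queries have this property, and so does any batch after shuffling.

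**Theorem 1:** Algorithm 1 never gives a wrong answer. On $n$ queries that are $M$-regular and arrive in random order, it makes $O(\sqrt{MVn})$ distance checks in expectation. Its expected running time is $O(MVn\log n)$. The constants are absolute.

*Proof:* Step 3 is correct because $Z_j\subseteq O$. For step 2, write $F_j=\sigma_Y$, where $Y$ is a finite union of queries with $\delta>1+t_j$. Suppose that $F_j\le\sigma_Q$ but $|x-z|\le1$ for some $x\in Q$ and $z\in O$. Lemma 3(c) gives $d_Y(z)\le1+t_j$, a contradiction.

To count checks, condition on the scene and the collection of queries. Let $U_j$ be the set of queries that reach level $j$. Given $U_j$, its members arrive in random order. This follows by induction: $U_j$ and its first $16K_j$ members determine $U_{j+1}$, and they leave the order of the other members uniform.

Take the $16K_j$ training queries together with the query at any fixed later position in $U_j$. Each member of this list is equally likely to be the last. By Lemma 4, the last one is undecided and has gap greater than $t_j$ with probability at most $2K_j/(16K_j+1)<1/8$. Removing the conditioning and writing $u_j=\mathbb E|U_j|$, we obtain

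$$u_{j+1}\le u_j/8+\mathbb EN(t_j)\le u_j/8+Mnt_j .$$

Since $u_0=n\le16Mnt_0$ and $t_j=4t_{j+1}$, induction gives $u_j\le16Mnt_j$. The expected number of checks is at most

$$\sum_j\min\{16K_j,u_j\}\le\sum_j\min\{O(V4^j),\ Mn4^{-j}\}=O(\sqrt{MVn}).$$

Level $j$ takes expected time $O(u_jK_j)=O(MVn)$. Level $j+1$ is reached only if $n>16K_j$, so there are $O(\log n)$ levels. ■

### B. Probabilistic Inference from Binary Checks

A binary check supplies no witness. We therefore keep weights on possible obstacle points, and test each query against a random scene drawn from these weights.

Fix $\varepsilon\in(0,1/2]$. We use levels $0,\dots,L-1$, where $L\ge1$ is least with $2Mt_{L-1}\le\varepsilon/2$. Let $\Lambda_j$ be a grid of $O(V/t_j^3)$ points such that every point of $W$ is within $t_j$ of it. Each point starts with weight $w_j(z)=1/|\Lambda_j|$. Put

$$\lambda=\ln\frac{4L}{\varepsilon},\qquad H_j=K_j\log_2(2\lambda|\Lambda_j|),\qquad p_j=\min\Big\{1,\frac{12L\lambda H_j}{\varepsilon n}\Big\}.$$

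At level $j$, define

$$Q^-=\{z\in\Lambda_j:d_Q(z)\le1-t_j\},\qquad Q^+=\{z\in\Lambda_j:d_Q(z)\le1+2t_j\}.$$

**Algorithm 2:** Given $Q$, perform the following for $j=0,\dots,L-1$.

1. With probability $p_j$, check $Q$, update the weights, and return the true status. If $Q$ is free, the update sets the weights on $Q^-$ to zero. If $Q$ is in collision and $w_j(Q^+)\le\lambda$, it doubles the weights on $Q^+$.
2. Otherwise draw a fresh Poisson sample $P_j$ from $\Lambda_j$ with intensity $w_j$. If $P_j$ meets $Q^-$, return *in collision*. If it misses $Q^+$, return *free*.

If no level answers, return *in collision*.

**Theorem 2:** Let $n$ and $M$ be known, and put $\ell=\log(MV/\varepsilon)$. On $n$ queries that are $M$-smooth, Algorithm 2 gives at most $\varepsilon n$ wrong answers and makes $O(MV\ell^4/\varepsilon)$ binary checks, both in expectation. Its expected running time is $O\big((MVn+M^4V^2\varepsilon^{-4})\,\ell^4\big)$.

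*Proof:* We first bound the traffic at each level. We may imagine that every $P_j$ is drawn for every query. Given the past, these samples are independent of $Q$ and of each other. Level $j$ passes $Q$ on only if $|\operatorname{dist}(Q,P_j)-1|\le2t_j$. By smoothness with $Z=P_j$, this has probability at most $2Mt_j$. So a query reaches level $j$ with probability at most $16Mt_j$, and passes all levels with probability at most $\varepsilon/2$.

Next we bound the weights. Apply Lemma 3(b) to $O$ with spacing $h_j$, and move each selected point to a nearest point of $\Lambda_j$. Call the resulting set $S_j$. It misses $Q^-$ whenever $Q$ is free. By Lemma 3(c), it meets $Q^+$ whenever $Q$ is in collision.

Thus no weight on $S_j$ is ever set to zero, and each doubling affects a point of $S_j$ of weight at most $\lambda$. It follows that level $j$ performs at most $H_j$ doublings. The total weight that it ever creates is at most $1+\lambda H_j\le2\lambda H_j$.

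Now we count errors. If $p_j=1$, level $j$ makes none. Otherwise, condition on the past and on a query $Q$ that reaches level $j$. There are three cases.

- If $Q$ is free, an error has probability at most $w_j(Q^-)$, and the expected weight removed is $p_jw_j(Q^-)$. Over the whole run, the expected number of such errors is at most $2\lambda H_j/p_j$.
- If $Q$ is in collision and $w_j(Q^+)\le\lambda$, a doubling occurs with probability $p_j$. The expected number of such queries is at most $H_j/p_j$.
- If $Q$ is in collision and $w_j(Q^+)>\lambda$, an error has probability at most $e^{-\lambda}$.

Level $j$ therefore makes at most $3\lambda H_j/p_j+ne^{-\lambda}=\varepsilon n/(2L)$ errors in expectation. Summing over levels and adding the queries that pass them all gives $\varepsilon n$.

We have $L,\lambda=O(\ell)$ and $t_jH_j=O(V\ell)$. The expected number of checks is thus at most $\sum_j16Mt_jnp_j=O(MV\ell^4/\varepsilon)$.

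Finally, $P_j$ has expected size at most $2\lambda H_j$, and each of its points is drawn in $O(\ell)$ time from prefix sums of the weights. Step 2 therefore costs $\sum_jO(Mt_j\lambda H_j\ell)=O(MV\ell^4)$ per query. Initialization and each update cost $O(VM^3/\varepsilon^3)$. ■

### C. Optimality

One construction shows that both bounds on the number of checks are tight. It allows the algorithm more than either of ours uses.

**Theorem 3:** There is an absolute constant $c>0$ with the following property. Let $D\ge8$, $M\ge1000$ and $MV\le k\le c\sqrt{MVn}$. There is an $M$-smooth distribution of single-point queries for which the following holds. Suppose that an algorithm sees $n$ independent queries in advance and may make distance checks at any points of $W$. If it makes at most $k$ checks in expectation on every scene, then on some scene it gives $\Omega(MVn/k)$ wrong answers in expectation.

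The proof is in Appendix B. For such $D$ and $M$, and $n\ge MV/c^2$, exact answers therefore require more than $c\sqrt{MVn}$ checks. So Theorem 1 is optimal in each of $M$, $V$ and $n$. In the range of Theorem 3, Theorem 2 is optimal up to the factor $\ell^4$, even among algorithms that use distances.

## VI. Accelerating Sampling-based Planners

### A. Roadmap Planners

Draw the samples first, and form candidate edges by a rule that ignores the obstacles and the padding, such as a connection radius fixed in advance. Shuffle the samples and edges, and submit them to Algorithm 1. Proposition 1(a) and Theorem 1 give the following.

**Corollary 1:** For any robot, any scene in $W$, and a padding uniform in $[1,1+\eta]$ with $0<\eta\le1$, a candidate roadmap with $n$ vertices and edges is validated exactly with $O(\sqrt{Vn/\eta})$ distance checks in expectation.

The result is the same roadmap that exhaustive checking would produce. The completeness of PRM and the asymptotic optimality of PRM* with such a radius (Karaman & Frazzoli 2011) therefore carry over for the padded robot.

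### B. Adaptive Planners

The queries of RRT do not arrive in random order. That requirement disappears if the checker also accepts single workspace points.

**Theorem 4:** For $K\ge K_0$, one can build a structure of size $O(K)$ using $O(K)$ distance checks on single points. It never gives a wrong answer, and it decides every query whose gap exceeds $C'V/K$, where $C'$ is absolute. On $n$ queries that are $M$-regular, in any order, it takes $O(MVn\log K)$ expected time and leaves $O(MVn/K)$ queries undecided in expectation.

*Proof:* For each level with $K_j\le K$, compute the set $S_j\subseteq O$ of Lemma 3(b), using one check per octree node. By Lemma 3(c),

$$\delta(Q)\le\operatorname{dist}(Q,S_j)\le\max\{\delta(Q)+t_j,\ 3/4\}.$$

Try the levels in order. Report a collision if $\operatorname{dist}(Q,S_j)\le1$, and report *free* if this distance exceeds $1+t_j$. In the remaining case, $\gamma(Q)\le t_j$. Each level thus takes $O(MVn)$ expected time, and the last has $t_j=O(V/K)$. ■

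Take $K=\max\{K_0,\sqrt{MVn}\}$ and check the undecided queries. Any planner then behaves exactly as before. If its queries are $M$-regular, it uses $O(V+\sqrt{MVn})$ checks in expectation.

**Remark** If $O$ consists of $m\ge2$ triangles, take $K=m$ and test each undecided query against every triangle. (If $m<K_0$, test every query in this way.) With $O(m)$ storage, a regular query is then decided exactly using $O(MV\log m)$ expected distance evaluations between the query and a point or triangle.

### C. Links with Complex Geometry

Point tests are expensive when a link is itself a large mesh. They can be avoided by sampling both bodies.

**Theorem 5:** Let $X,O\subseteq W$ each be a union of at most $m\ge2$ triangles. There is a structure of size $O(m^2)$, built in $O(m^3)$ expected time, that decides exactly whether $\delta(TX)\le1$ for any given rigid motion $T$. If $\mathbb P[\gamma(TX)\le t]\le Mt$ for all $t>0$, a query takes $O(MV\log m)$ expected time and uses no point tests.

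*Proof:* Testing all pairs of triangles takes $O(m^2)$ time, which suffices if $m^2<2^{12}V$. Assume otherwise, and write $\delta=\delta(TX)$ and $\gamma=\gamma(TX)$.

First store $1/128$-nets contained in $O$ and in $X$, with $O(1)$ points per unit cube. By bucketing, we find in $O(V)$ time the least distance between the first net and the image of the second, or learn that it exceeds 2. This distance lies in $[\delta,\delta+1/64]$. Hence we either decide the query or learn that $\gamma\le1/64$.

For $h=2^{-6},2^{-7},\dots$ with $V/h^2\le m^2$, tabulate the points $g\in\Gamma_h$ with $|d_O(g)-\tfrac12|\le2h$. Store with each a nearest point $\pi_O(g)\in O$. Do the same for $X$ in its own frame. An octree search finds these points if it splits a cell of side $a>h$ whenever the distance at its center is within $3a$ of $\tfrac12$. By Lemma 1, it makes $O(V/h^2)$ nearest-point computations, each in $O(m)$ time. Perfect hashing gives constant-time access to the tables. The storage and preprocessing bounds follow.

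At spacing $h$, compute in $O(V/h^2)$ time

$$\hat\delta=\min\big\{|\pi_O(g)-T\pi_X(g')|:\ g,g'\text{ tabulated},\ |g-Tg'|\le2h\big\}.$$

We claim that if $\gamma\le2h$, then $\delta^2\le\hat\delta^2\le\delta^2+40h^2$. The first inequality is immediate.

For the second, let $x\in O$ and $z\in TX$ be a closest pair. Their midpoint is at distance exactly $\delta/2$ from each body. Hence there are tabulated $g,g'$ such that $g$ and $Tg'$ are within $h$ of it. Put $y=\pi_O(g)$ and $y'=T\pi_X(g')$. Applying Lemma 2 from each end shows that $|z-y|^2$ and $|x-y'|^2$ are at most $\delta^2+4h^2$, and that $|y-x|$ and $|y'-z|$ are at most $4h$. Therefore

$$|y'-y|^2=|z-y|^2+|x-y'|^2-\delta^2-2(y-x)\cdot(y'-z)\le\delta^2+40h^2 .$$

Report a collision if $\hat\delta\le1$, and report *free* if $\hat\delta^2>1+40h^2$. Otherwise $\gamma\le|\delta^2-1|\le40h^2\le h$, so the claim applies at spacing $h/2$. After the last spacing, test all pairs of triangles.

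Spacing $h$ is reached with probability $O(Mh^2)$, and the final test with probability $O(MV/m^2)$. Each of the $O(\log m)$ stages thus costs $O(MV)$ in expectation. ■

**Remark** Logarithmic worst-case time is known for convex polyhedra (Barba & Langerman 2015). For general meshes, point location among $O(m^2)$ sets in the six-dimensional space of motions achieves it with $O(m^{12+\varepsilon})$ storage (Agarwal et al. 2021). Theorem 5 needs far less storage, in exchange for padding and an expected time bound. Proposition 1 supplies its hypothesis for each link of an articulated robot.

## VII. Conclusion and Future Work

For padded robots and regular queries in random order, the worst-case number of distance checks needed to answer $n$ queries exactly is $\Theta(\sqrt n)$, whatever the DOF. For smooth queries and a smaller budget, the best product of checks and errors is of order $n$ up to logarithms, and binary checks attain it.

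The results have three main limitations. First, $V$ is large when the padding is thin. Theorem 3 shows that the number of checks must depend on $V$, but we have not optimized the constants or run experiments. Second, we have not proved that the queries of RRT are regular, so for that planner Theorem 4 guarantees correctness but only conditional savings. Third, Theorem 5 uses quadratic storage, and we do not know whether near-linear storage suffices.

## Appendix A: Proof of Lemma 1

The bound exceeds 1 if $s>1/100$, so assume $s\le1/100$. Let $z$ lie in the layer $|d_X-\rho|\le s$. Let $x\in X$ be nearest to $z$, and put $R=|z-x|\ge0.24$. One of the six signed coordinate vectors $e$ satisfies $e\cdot(z-x)\ge R/2$, and we say that $z$ has *type* $e$.

For $0<a\le1/10$ we have $a\le R/2$, so

$$|z-ae-x|^2\le R^2-aR+a^2\le(R-a/4)^2 .$$

If also $a>8s$, then $d_X(z-ae)<\rho-s$, and $z-ae$ lies outside the layer. Hence two points of type $e$ on a line parallel to $e$ are at distance at most $8s$ or more than $1/10$. On a segment of length $b_i$ of such a line, these points have measure at most $8s(10b_i+1)$. Integrating over lines and summing over the six types gives the bound. ■

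## Appendix B: Proof of Theorem 3

Put $J=\lfloor D/4\rfloor$, $\eta=32/M$ and $s=V/(8192k)$. Since $k\ge MV$, we have $s\le\eta$.

*The scene.* The scene contains the plates $[0,D]^2\times\{4i\}$ for $0\le i\le J$. Pack a grid of squares of side $8\sqrt s$ into $[0,D]^2$. A *bump* is a point at height $4i+s$, with $0\le i<J$, above the center of one of these squares. The number of bumps is

$$B=J\lfloor D/(8\sqrt s)\rfloor^2\ge V/(2048s)=4k .$$

Each bump belongs to $O$ independently with probability $1/2$.

*The checks.* Let $z\in W$ be at distance $\rho\le4$ from the plates. Only bumps within distance $\rho$ of $z$ can affect a check at $z$. Such a bump lies between the same two consecutive plates as $z$. Its vertical distance from $z$ is at least $\rho-s$, so its horizontal distance is at most $\sqrt{2\rho s}<4\sqrt s$. At most one bump qualifies. With ties broken lexicographically, the result of the check depends only on whether that bump is present.

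*The queries.* A query is a uniform point of $\bigcup_{0\le i<J}[0,D]^2\times[4i+1,4i+1+\eta]$. By Proposition 1(b), this distribution is smooth with constant $16(30+2/D+1/\eta)\le484+M/2\le M$.

The *zone* of a bump at height $4i+s$ consists of the points at horizontal distance at most $\sqrt s/2$ from it and at height in $(4i+1,\,4i+1+s/2]$. The zones are disjoint. A point of a zone is more than 1 from the plates, and its squared distance to the bump is at most $s/4+(1-s/2)^2<1$. It is therefore in collision exactly when that bump is present.

The number of queries in a zone is binomial with mean

$$\nu=n\,\frac{\pi s^2/8}{JD^2\eta}\ge\frac{nMs^2}{32V}=\Omega\Big(\frac{MVn}{k^2}\Big).$$

For small enough $c$, we have $\nu\ge8$. By Chebyshev's inequality, each zone then contains at least $\nu/2$ queries with probability at least $1/2$. Call such a zone *full*. The expected number of full zones is at least $B/2\ge2k$.

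*The errors.* At each check, tell the algorithm whether the one relevant bump, if any, is present. In expectation, at least $k$ full zones have bumps that are never revealed. Given everything the algorithm has seen, each of these bumps is still present with probability $1/2$, so each query in its zone is answered wrongly with probability $1/2$. The expected number of errors is at least $k\nu/4=\Omega(MVn/k)$. This is an average over scenes, so the bound holds for some scene. ■
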